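# What Is a Forecast of the Contexts Worth in Gaussian Process Bandit Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much better could we run a sequence of experiments if we knew in advance the conditions under which they will take place? We study this question for contextual bandits with a known Gaussian process prior of bounded variance, Gaussian noise of fixed variance, $K$ actions, and $T$ contexts that are independent of the payoffs. The benchmark is the expected regret $R^*$ of the Bayes-optimal policy that sees the whole context sequence beforehand. For arbitrary sequences, we allow the learner $L=\Theta(\log^2(KT))$ trials per context, charging it for all of them, while the benchmark gets one. For $R^*\ge1$, Thompson sampling then has regret at most $\min\{T^{2/5}R^*,\sqrt{TR^*}\}$ up to logarithmic factors, for every kernel. Over priors with arbitrary means, no policy without a forecast improves this curve by more than logarithmic factors. For i.i.d. contexts no additional trials are needed, and a forecast is nearly worthless: a polynomial-time algorithm that does not even know the context distribution has regret at most $\mathrm{polylog}(KT)\,(\mathbb ER^*+1/T)$. The upper bounds rest on a Gaussian form of the Schramm–Steif revealment inequality.

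## 1 Introduction

Consider a laboratory that will screen peptides against a list of molecules, or a sensor network that will operate through the hours of the day. These are the two case studies with which Krause and Ong [1] introduced contextual Gaussian process (GP) bandits. In both, the future contexts are known. Yet their algorithm, CGP-UCB, uses only the current context and the past data. A planner could do more, by paying today for a measurement whose only use lies in a later context.

How much is lost by not planning? The analysis of [1] bounds regret by roughly $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain of the kernel. This bound does not compare the algorithm with other policies for the same problem. It also charges for information that has no bearing on any decision. For example, adding an independent offset for each context makes $\gamma_T$ linear in $T$, although on distinct contexts the offset is merely extra noise.

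We compare directly with the best policy that has unlimited computation and a perfect forecast of the contexts. Our contributions are to

- bound the regret of Thompson sampling, given polylogarithmically many trials per context, by $\min\{T^{2/5}R^*,\sqrt{TR^*}\}$ up to logarithms, for every GP prior of bounded variance and every context sequence with $R^*\ge1$;
- prove a matching lower bound along this entire curve for all policies without a forecast, using priors with nonzero mean;
- give an efficient algorithm that, for i.i.d. contexts from an unknown distribution and with one trial per context, competes with the forecast policy up to a polylogarithmic factor.

The main difficulty is that the optimal policy is adaptive. It can take a measurement only in those rare situations where it matters. We show that if an adaptive experiment nearly identifies the best action, then its *average* reduction of the posterior covariance must already be useful.

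## 2 Modeling Forecasts in Contextual GP Bandits

Let $S$ be a set of $K\ge2$ actions and $Z$ an arbitrary set of contexts. The payoff function $f:S\times Z\to\mathbb R$ is drawn from a known prior $GP(\mu,k)$ with $k(x,x)\le1$. The mean $\mu$ is arbitrary. We assume that the prior has a measurable representation
$$f(x)=\mu(x)+\langle\phi(x),\theta\rangle,$$
where $\phi(x)\in\ell^2$ has norm at most one and $\theta$ has independent standard normal coordinates.

The contexts $z_1,\dots,z_T$, with $T\ge2$, are independent of $f$, of the noise, and of the learner's randomness. A *trial* of action $s$ in context $z$ returns $f(s,z)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. It incurs regret $\max_{s'}f(s',z)-f(s,z)$. The regret of a policy is the expected sum over its trials, with the expectation taken over $f$ as well.

A *forecast policy* knows $z_1,\dots,z_T$ and makes one trial per context. We write $R^*(z_{1:T})$ for the least regret of such a policy, which backward induction attains. An *online policy* sees each context only when it arrives. An online policy *with $L$ trials per context* makes $L$ consecutive trials in each context and pays for all of them. This is resource augmentation in the sense of Sleator and Tarjan [7]. Both case studies of [1] make several trials per context.

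Throughout, $C$ and $c$ denote positive constants that depend only on $\sigma$ and may change between occurrences. We set
$$\delta=T^{-4},\qquad \beta=2\log(2K^2/\delta)=\Theta(\log(KT)).$$

## 3 The Algorithms

**Thompson sampling** [3, 4]. Before each trial in context $z$, draw $f(\cdot,z)$ from the posterior and play its maximizer.

**Design from past contexts.** For i.i.d. contexts we use past contexts in place of a forecast. Write a posterior as $f=\hat\mu+\langle\hat\phi,g\rangle$, with $g$ standard normal. Let $u_z$ be the feature vector $\hat\phi$ of the best action in context $z$, and let $g_z$ be the projection of $g$ onto the span of the $K$ features of that context. Define
$$H_z=\mathbb E[g_zu_z^\top].$$
This operator is positive semidefinite, with rank at most $K$ and norm at most one (Appendix A). Its trace is the regret of one Thompson sampling trial in context $z$.

Now take measurements at points chosen independently of $g$, and let $D$ be the resulting covariance of $g$. The new posterior mean $m$ satisfies $\mathbb E[m\mid g]=(I-D)g$. The expected regret of a subsequent Thompson sampling trial is therefore
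$$\mathbb E\langle g-m,u_z\rangle=\operatorname{tr}(DH_z).\tag{1}$$
Thus $H_z$ tells us which measurements reduce regret in context $z$.

The algorithm CGP-Design works in epochs. An epoch of size $N$ holds $\hat\mu$, $\hat\phi$ and the $H_z$ fixed, and has three steps.

1. For $N$ rounds, play the greedy action, which maximizes $\hat\mu(\cdot,z)$. Let $M$ be the sum of $H_z$ over these $N$ contexts.
2. Set $D=I$ and $\lambda=1/(60\beta)$. In each of the next $N$ rounds, let $s^0$ be the greedy action, put $e_s=\hat\phi(s,z)-\hat\phi(s^0,z)$, and compute
$$s^1=\operatorname*{argmax}_{s\in S}\ \hat\mu(s,z)+\lambda\, e_s^\top DMD\,e_s.\tag{2}$$
Play $s^0$ or $s^1$ according to a fair coin. With $a$ the feature played, replace $D$ by $(D^{-1}+\sigma^{-2}aa^\top)^{-1}$.
3. Update the posterior with the observed payoffs.

The sizes are $N=1,2,4,\dots$, and each is used for $\lceil C_1\beta^4\rceil$ epochs. Here $C_1$ is a sufficiently large constant depending on $\sigma$.

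All computations take place in the span of at most $KT$ features. The proof needs $M$ only to within operator norm one, so polynomially many Monte Carlo samples suffice. Given evaluations of $\mu$ and $k$, the algorithm uses $\mathrm{poly}(K,T)$ arithmetic operations.

## 4 Bounds on the Value of a Forecast

Our first result has no assumption on the order of the contexts.

**Theorem 1** *Fix any prior as in Section 2 and any context sequence, and let $\bar R=R^*(z_{1:T})+1/T$. If $L\ge C\beta^2$, then Thompson sampling with $L$ trials per context has regret at most*
$$CL\beta^2\,\min\Big\{T^{2/5}\bar R,\ \sqrt{T\bar R}\Big\}.$$

The second term has the form of the bound of [1], with the optimal regret itself in place of $\gamma_T$. The first term is smaller when $\bar R<T^{1/5}$. Both are necessary.

**Theorem 2** *Let $T$ be sufficiently large, and let $n,L\in\{1,\dots,T\}$. There are a prior with $K\le T^3+1$ and $|\mu|\le10\sqrt{\log T}$, and a finite family of context sequences, with the following properties.*

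1. *Every sequence in the family has $R^*(z_{1:T})\le Cn\log^3T$.*
2. *Every online policy with $L$ trials per context has, on some sequence in the family, regret at least*
$$\frac{c}{\log T}\min\Big\{T^{2/5}n,\ \sqrt{Tn}\Big\}.$$

In these examples, the chance to learn cheaply disappears before the learner knows what to learn. With i.i.d. contexts the advantage of a forecast almost vanishes.

**Theorem 3** *Fix any prior as in Section 2, and let the contexts be i.i.d. from any distribution $\nu$. With one trial per context and no knowledge of $\nu$, CGP-Design has regret at most*
$$C\beta^{20}\Big(\mathbb E\,R^*(z_{1:T})+\frac1T\Big).$$

The proofs are in the appendix. We have not optimized the powers of $\beta$.

The exponent $2/5$ comes from two costs. To beat Thompson sampling, a policy must learn something in the directions that Thompson sampling explores (Lemma A.4). To beat it by a large factor, the policy must also resolve near-ties with high precision (Lemma A.5). The first cost gives the square-root bound, and the two together give the ratio $T^{2/5}$.

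## 5 Applications

**Planning a sequence of tasks.** Suppose that $K$ is polynomial in $T$ and that the learner has $\Theta(\log^2T)$ trials per context. Among problems where a planner can achieve regret $T^{\alpha+o(1)}$, with $0\le\alpha\le1$, the best exponent that an online policy can guarantee is exactly
$$\min\Big\{\alpha+\frac25,\ \frac{1+\alpha}2\Big\}.$$
In particular, if a planner can achieve an exponent below one, so can Thompson sampling.

**Composite kernels.** The approach of [1] needs a bound on $\gamma_T$ for each way of combining action and context kernels. For i.i.d. contexts, Theorem 3 needs no such calculation. Any bound on the expected regret of any policy, for a product, additive or other kernel, transfers to CGP-Design up to the stated factor. This includes policies tailored to $\nu$.

**Continuous actions.** Suppose that $|\mu|\le1$ and that an infinite action set has a subset of size $K$, with a rounding map $s\mapsto[s]$ such that $\mathbb E\sup_s|f(s,z)-f([s],z)|^2\le T^{-10}$ for all $z$. Feeding a policy the payoffs of its rounded actions changes the joint law of $f$ and its transcript by $O(T^{-9})$ in relative entropy. By Pinsker's inequality and Cauchy–Schwarz, the optimal regret on the subset exceeds the original one by $O(\sqrt{\log K}/T)$. Theorems 1 and 3 therefore hold for the algorithms run on the subset, with this term in place of $1/T$.

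## 6 Related Work

Regret bounds in terms of information gain originate in [2]. They were extended to contexts in [1] and to Thompson sampling in [4]. Ma and Scarlett [8] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ minimax lower bound for context-free kernel bandits. Sharper Bayesian rates are known under smoothness assumptions [9, 10]. These results give rates for classes of functions or priors, whereas ours compare policies on the same prior and contexts.

Kirschner, Lattimore and Krause [11] and Hao, Lattimore and Qin [12] use a known context distribution to direct exploration. The latter show, with non-Gaussian priors, that information-directed sampling can lose substantially by ignoring this distribution. Their question is the closest to ours. Theorem 3 shows that under a Gaussian prior even the realized i.i.d. sequence is worth only a polylogarithmic factor.

Sellke and Valiant [13] prove that Thompson sampling is 2-competitive for the number of mistakes in a class of Bayesian multi-armed problems. Qu, Namkoong and Zeevi [14] relate it to the minimization of squared regret. We are not aware of an earlier tight comparison for cumulative regret that holds over all kernels and context sequences.

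The reduction in the regret of a posterior sample, which (1) evaluates, is the criterion of Metzen's minimum regret search [6]. Adding a value of information to the posterior mean, as in (2), follows the online knowledge gradient [15]. Takeno [16] studies regret guarantees for one-step lookahead rules. Guarantees for greedy rules against adaptive policies often rest on adaptive submodularity [17], which we do not assume.

Lemma A.3 adapts the argument of Schramm and Steif [5] from queries of bits to noisy Gaussian measurements. The rotation in Lemma A.1 is due to Maurey and Pisier [18]. The proof of Theorem 2 uses successive elimination [21] and the classical change of measure [22].

## 7 Conclusions

With polylogarithmically many trials per context, the worst-case price of lacking a forecast is a factor $T^{2/5}$ up to logarithms, and Thompson sampling attains the whole optimal trade-off. For i.i.d. contexts the price is polylogarithmic without additional trials, even for an efficient algorithm that does not know their distribution.

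All results concern expected regret under a known prior at a fixed noise level. We have not proved Theorem 1 for $L=1$, and the exact price for arbitrary sequences in that case remains open. Theorem 2 does apply to it. We also leave open whether the same curve is tight for centered priors.

## A Inequalities for a Single Gaussian Decision

Let $g\sim N(0,I_d)$, and let action $s$ have payoff $m_s+\langle g,a_s\rangle$, with $\|a_s\|\le1$. Every posterior, restricted to one context, has this form. Let $h(g)$ be the largest payoff. Almost surely, $u=\nabla h(g)$ is the vector of a best action. Define
$$\bar u=u-\mathbb Eu,\quad H=\mathbb E[gu^\top],\quad \rho=\operatorname{tr}H,\quad \Sigma=\operatorname{Cov}(u),\quad v=\operatorname{tr}\Sigma.$$
Thompson sampling plays an independent copy of the best action, so its regret is $\mathbb E\langle g,u\rangle=\rho$.

A *choice* is a random action $\hat s$, possibly dependent on $g$. Its vector is $b=a_{\hat s}$, its gap is $\mathrm{gap}=h(g)-m_{\hat s}-\langle g,b\rangle$, and its regret is $r=\mathbb E\,\mathrm{gap}$.

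For a fixed family of at most $K^2$ vectors of norm at most two, let $\zeta=\sum_w(|\langle g,w\rangle|-\sqrt\beta\|w\|)_+$. Then every member $w$ satisfies
$$|\langle g,w\rangle|\le\sqrt\beta\,\|w\|+\zeta,\qquad\text{where }\ \mathbb E\zeta\le2K^2e^{-\beta/2}=\delta.\tag{3}$$
We use this for the families $\{a_s-a_{s'}\}$ and $\{a_s-\mathbb Eu\}$.

Whenever $\nabla^2h$ appears, we compute with the smooth convex function $h_\eta=\eta\log\sum_s\exp((m_s+\langle g,a_s\rangle)/\eta)$. We integrate by parts and then let $\eta\to0$, before applying any maximal inequality. This is valid because $\nabla h_\eta\to u$ boundedly almost everywhere. In particular, $H=\lim\mathbb E\nabla^2h_\eta$ is symmetric and positive semidefinite. Cauchy–Schwarz gives $\|H\|\le1$.

Since $\operatorname{div}(\|\bar u\|\bar u)\ge\|\bar u\|\operatorname{tr}\nabla^2h$, integration by parts and (3) also give
$$\mathbb E\big[\|\bar u\|\operatorname{tr}\nabla^2h\big]\le\mathbb E\big[\|\bar u\|\langle g,\bar u\rangle\big]\le\sqrt\beta\,v+2\delta.\tag{4}$$

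**Lemma A.1** *Let $\Theta$ be diagonal with entries in $[0,\pi/2]$, and let $\xi$ be an independent copy of $g$. Put $g'=\cos(\Theta)g+\sin(\Theta)\xi$ and $u'=\nabla h(g')$.*

*(a) $\mathbb E\|u-u'\|\le\sqrt{\rho\operatorname{tr}(H\Theta^2)}$.*

*(b) If $\Theta=\vartheta I$, then $\mathbb E\|u-u'\|^2\le4\vartheta(\sqrt\beta\,v+2\delta)$.*

**Proof** Consider $g_t=\cos(t\Theta)g+\sin(t\Theta)\xi$ for $t\in[0,1]$. It is standard normal, and its derivative is $\Theta\xi_t$, with $\xi_t$ standard normal and independent of $g_t$. For $A\succeq0$ we have $A^2\preceq(\operatorname{tr}A)A$, so
$$\mathbb E\|A\Theta\xi_t\|\le\sqrt{\operatorname{tr}A\cdot\operatorname{tr}(A\Theta^2)}.$$
Take $A=\nabla^2h(g_t)$, apply Cauchy–Schwarz, and integrate over $t$. This proves (a).

For (b), the map $F(x)=\|x\|x$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge\tfrac12(\|x\|+\|y\|)\|x-y\|^2.$$
Hence $\|x-y\|^2\le2\|F(x)-F(y)\|$. The derivative of $F$ has norm $2\|x\|$. Differentiating $F(\bar u)$ along the same path bounds the left side of (b) by $4\vartheta\,\mathbb E[\|\bar u\|\operatorname{tr}\nabla^2h]$. Now use (4). ∎

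**Lemma A.2** *Every choice satisfies the following.*

*(a) $\mathbb E\|b-u\|\le C(r/\varepsilon+\varepsilon\rho+\varepsilon\delta)$ for $0<\varepsilon\le c/\sqrt\beta$.*

*(b) $\mathbb E\|b-u\|^2\le v/4+C(\beta^{3/2}r+\delta)$.*

**Proof** Take $\Theta=\vartheta I$ with $\sin\vartheta=\varepsilon$, and take $\xi$ independent of $(g,\hat s)$. Let $w=b-u$. Comparing $\hat s$ with the best action at $g'$ gives
$$\langle g'-g,w\rangle\le\mathrm{gap}+\langle g'-g,u'-u\rangle.$$
The last term is nonnegative by convexity, and $1-\cos\vartheta\le\varepsilon^2$. Therefore
$$\varepsilon\langle\xi,w\rangle_+\le\mathrm{gap}+\varepsilon^2|\langle g,w\rangle|+\langle g'-g,u'-u\rangle.\tag{5}$$
The left side has mean $\varepsilon\,\mathbb E\|w\|/\sqrt{2\pi}$. The last term has mean $2(1-\cos\vartheta)\rho\le2\varepsilon^2\rho$. Bound the middle term by (3) and absorb $\varepsilon^2\sqrt\beta\,\mathbb E\|w\|$ on the left. This proves (a).

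For (b), put $W=\mathbb E\|w\|^2$ and $U=\mathbb E\|u'-u\|^2$. Multiply (5) by $\|w\|\le2$. Apply (3) to $g$, and also to $g'-g$, which is isotropic with variance at most $2\varepsilon^2$. We obtain
$$\frac{\varepsilon W}{\sqrt{2\pi}}\le2r+\varepsilon^2(\sqrt\beta\,W+2\delta)+\sqrt2\,\varepsilon\big(\sqrt{\beta WU}+2\delta\big).$$
Thus $W\le C(r/\varepsilon+\beta U+\delta)$. Lemma A.1(b) gives $U\le C\varepsilon(\sqrt\beta\,v+\delta)$. Choose $\varepsilon=c\beta^{-3/2}$. ∎

An *experiment* is a $\sigma$-field $\mathcal F$ conditionally on which $g$ is Gaussian with covariance $I-V$, where $0\preceq V\preceq I$. Adaptively chosen linear measurements with Gaussian noise form an experiment. The matrix $V$ is random, and we write $\bar V=\mathbb EV$.

**Lemma A.3** *If $p$ belongs to the Hermite chaos of degree $j\ge1$, then*
$$\mathbb E\big(\mathbb E[p\mid\mathcal F]\big)^2\le\mathbb E\langle\nabla p,\bar V\nabla p\rangle.$$

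**Proof** Let $A=\nabla^jp$, a constant symmetric tensor. Then $\mathbb Ep^2=\|A\|^2/j!$. Conditionally on $\mathcal F$, write $g=m+(I-V)^{1/2}\xi$. The chaos of degree $j$ in $\xi$ alone contributes $\langle A,(I-V)^{\otimes j}A\rangle/j!$ to the conditional variance of $p$.

Let $V^{(i)}$ denote $V$ acting on the $i$th tensor factor. These operators commute, so $(I-V)^{\otimes j}\succeq I-\sum_iV^{(i)}$. By symmetry of $A$,
$$\mathbb Ep^2-\mathbb E\operatorname{Var}(p\mid\mathcal F)\le\frac{\langle A,\bar V^{(1)}A\rangle}{(j-1)!}=\mathbb E\langle\nabla p,\bar V\nabla p\rangle.\qquad∎$$

**Lemma A.4** *For every experiment $\mathcal F$ and every $\mathcal F$-measurable choice,*

*(a) $\rho\le C\big(\beta^4\operatorname{tr}(H\bar V)+\beta r+\delta\big)$;*

*(b) $v\le C\big(\beta^2\operatorname{tr}(\Sigma\bar V)+\beta^{3/2}r+\delta\big)$.*

**Proof** Choose coordinates in which $\bar V=\operatorname{diag}(\omega)$. Let $\Psi(g)$ be vector-valued, with orthonormal Hermite coefficients $\Psi_\alpha$. Variances of vectors are summed over coordinates. Fix an integer $\ell\ge1$. Apply Lemma A.3 to each degree from $1$ to $\ell$, and Cauchy–Schwarz to their sum. This gives
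$$\operatorname{Var}\mathbb E[\Psi\mid\mathcal F]\le2\ell\sum_{|\alpha|\le\ell}\langle\alpha,\omega\rangle\|\Psi_\alpha\|^2+2\sum_{|\alpha|>\ell}\|\Psi_\alpha\|^2.\tag{6}$$
For any $\omega'\in[0,1]^d$, rotate coordinate $i$ by $\vartheta_i=\sqrt{2\omega_i'/\ell}$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$,
$$\mathbb E\|\Psi(g)-\Psi(g')\|^2=2\sum_\alpha\|\Psi_\alpha\|^2\Big(1-\prod_i\cos^{\alpha_i}\vartheta_i\Big)\ge\sum_\alpha\|\Psi_\alpha\|^2\min\Big\{1,\frac{\langle\alpha,\omega'\rangle}{\ell}\Big\}.\tag{7}$$

(a) By Schoenberg's theorem [19], there is a map $\psi$ into a Euclidean space with $\|\psi(a_s)-\psi(a_{s'})\|^2=\|a_s-a_{s'}\|$. Take $\Psi=\psi(u)$. Use (7) and Lemma A.1(a), first with $\omega'=\omega$ and then with $\omega'=(1,\dots,1)$. Then (6) becomes
$$\operatorname{Var}\mathbb E[\Psi\mid\mathcal F]\le2\sqrt{2\ell^3\rho\operatorname{tr}(H\bar V)}+2\rho\sqrt{2/\ell}.$$
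Since $\psi(b)$ is $\mathcal F$-measurable, $\mathbb E\operatorname{Var}(\Psi\mid\mathcal F)\le\mathbb E\|b-u\|$. If $\tilde u$ is an independent copy of $u$, then (3) gives
$$\rho=\mathbb E\langle g,u-\tilde u\rangle\le2\sqrt\beta\operatorname{Var}\Psi+\delta.$$
Take $\ell=\lceil C\beta\rceil$, and apply Lemma A.2(a) with $\varepsilon=c/\sqrt\beta$. Together these estimates yield
$$\rho\le\rho/2+C\sqrt{\beta^4\rho\operatorname{tr}(H\bar V)}+C(\beta r+\delta),$$
which implies (a).

(b) Take $\Psi=u$, and let $u_j$ be its component of degree $j$. It is the gradient of the component of $h$ of degree $j+1$, so its Jacobian is symmetric. Consequently
$$\sum_{|\alpha|=j}\langle\alpha,\omega\rangle\|\Psi_\alpha\|^2=\mathbb E\|(\nabla u_j)\bar V^{1/2}\|_F^2=\mathbb E\|\nabla(\bar V^{1/2}u_j)\|_F^2=j\,\mathbb E\|\bar V^{1/2}u_j\|^2.$$
Now (6), (7) and Lemma A.1(b) give
$$v\le2\ell^2\operatorname{tr}(\Sigma\bar V)+8\sqrt{2/\ell}\,(\sqrt\beta\,v+2\delta)+\mathbb E\|b-u\|^2.$$
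Take $\ell=\lceil C\beta\rceil$ and apply Lemma A.2(b). ∎

**Lemma A.5** *Consider a fixed finite number of measurements $\langle g,d_j\rangle+N(0,\varsigma^2)$, where each $d_j$ is determined by the earlier outcomes. Let $P=\mathbb E\sum_j\|d_j\|^2/\varsigma^2$. For every choice determined by the outcomes, and all $J\ge1$ and $\tau>0$,*
$$\rho\le C\Big(J(\beta r+\delta)+\tau P\sqrt{\beta/J}+\frac{\sqrt\beta\,v+\delta}{\tau}\Big).$$

**Proof** Stop just before any measurement that would raise $\sum_j\|d_j\|^2/\varsigma^2$ above $J$. Let $\mathcal F'$ be the stopped $\sigma$-field, and let $\mathcal A\in\mathcal F'$ be the event of stopping early. Then $\Pr(\mathcal A)\le P/J$. Given $\mathcal F'$, we have $g\sim N(m',D')$ with $I/(2J)\preceq D'\preceq I$. We split $\rho=\mathbb E\operatorname{tr}\nabla^2h$ according to $\mathcal A$.

On $\mathcal A^c$ the choice is determined by $\mathcal F'$. Conditional integration by parts gives
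$$\mathbb E[\operatorname{tr}\nabla^2h\mid\mathcal F']\le2J\,\mathbb E[\operatorname{tr}(D'\nabla^2h)\mid\mathcal F']=2J\,\mathbb E[\langle g-m',u\rangle\mid\mathcal F'].$$
The last expectation is the quantity $\rho$ of the posterior. Apply Lemma A.4(a) to that posterior, with the trivial experiment. The contribution of $\mathcal A^c$ is at most $CJ(\beta r+\delta)$.

For $\mathcal A$, let $\chi(x)=x/(1+\|x\|/\tau)$. Its Jacobian is symmetric, with eigenvalues at least $(1+\|x\|/\tau)^{-2}\ge1-2\|x\|/\tau$. Hence
$$\operatorname{tr}\nabla^2h\le\operatorname{div}\chi(\bar u)+\frac2\tau\|\bar u\|\operatorname{tr}\nabla^2h.$$
The second term is controlled by (4). For the first,
$$\mathbb E[\operatorname{div}\chi(\bar u)\mid\mathcal F']=\mathbb E[\langle D'^{-1}(g-m'),\chi(\bar u)\rangle\mid\mathcal F']\le\tau\sqrt{2J\beta}.$$
Indeed, the inner product is at most the maximum of $K$ centered Gaussians, each of variance at most $2J\tau^2$. Multiplying by $\Pr(\mathcal A)\le P/J$ completes the proof. ∎

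## B The Upper Bound for Arbitrary Sequences

**Proof** [of Theorem 1] Only $KT$ features are involved, so we may take $\theta$ finite-dimensional. We subtract the known prior means from all observations. Let $\pi$ be a deterministic optimal forecast policy.

*Coupling.* Let $a_{t,1},\dots,a_{t,L}$ be the features that Thompson sampling plays in context $z_t$. Let $b_t$ be the feature that $\pi$ chooses there. After the $L$ trials, take an auxiliary measurement of $\theta$ in direction
$$d_t=b_t-\frac1L\sum_ia_{t,i},$$
with noise variance $\varsigma^2=\sigma^2(1-1/L)\ge\sigma^2/2$. Adding the average of the $L$ observations gives $\langle\theta,b_t\rangle$ plus fresh $N(0,\sigma^2)$ noise. We pass this value to $\pi$, which therefore runs with its correct law. Thompson sampling never sees the auxiliary measurements.

Before trial $(t,i)$, let $\mathcal G$ be the history of Thompson sampling, and let $D$ be its posterior covariance. Let $D'\preceq D$ be the covariance given $\mathcal G$ and all earlier auxiliary measurements. The auxiliary noises are independent of $(\theta,\mathcal G)$. Conditionally on $\mathcal G$, these measurements thus form a sequential experiment, and their outcomes determine $b_t$.

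Apply Appendix A conditionally on $\mathcal G$, with $g=D^{-1/2}(\theta-\mathbb E[\theta\mid\mathcal G])$ and the choice of $\pi$. This defines $\rho_{t,i}$, $v_{t,i}$, $r_{t,i}$, $\Sigma_{t,i}$ and $\bar V_{t,i}$. We have $\frac1L\sum_{t,i}\mathbb Er_{t,i}=R^*$, and the regret of Thompson sampling is $\sum_{t,i}\mathbb E\rho_{t,i}$. With $D_t$ the value of $D$ after context $t$, define
$$\mathcal V=\frac1L\sum_{t,i}\mathbb Ev_{t,i},\qquad \mathcal P=\frac1{\varsigma^2}\sum_t\mathbb E\,d_t^\top D_td_t.$$

*The advantage that $\pi$ acquires.* Given $\mathcal G$, the feature $a_{t,i}$ has the law of the optimal feature. It is conditionally independent of $\theta$ and of the earlier auxiliary measurements. Lemma A.2(b) gives
$$\mathbb E\big[(b_t-a_{t,i})^\top D(b_t-a_{t,i})\mid\mathcal G\big]\le C(v_{t,i}+\beta^{3/2}r_{t,i}+\delta).$$
By convexity and $D_t\preceq D$,
$$\mathcal P\le C(\mathcal V+\beta^{3/2}\bar R).\tag{8}$$

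*The advantage that Thompson sampling removes.* The potential $\log\det D-\log\det D'$ starts at zero and stays nonnegative. Auxiliary measurement $t$ increases it by at most $d_t^\top D_td_t/\varsigma^2$. A trial with feature $a$ changes it by
$$\log\frac{\sigma^2+a^\top D'a}{\sigma^2+a^\top Da}\le-\frac{a^\top(D-D')a}{1+\sigma^2}.$$
By conditional independence, $\mathbb E[a^\top(D-D')a\mid\mathcal G]\ge\operatorname{tr}(\Sigma_{t,i}\bar V_{t,i})$. Hence
$$\sum_{t,i}\mathbb E\operatorname{tr}(\Sigma_{t,i}\bar V_{t,i})\le(1+\sigma^2)\mathcal P.$$
Lemma A.4(b) now gives
$$\mathcal V\le C\beta^2\mathcal P/L+C\beta^{3/2}\bar R.\tag{9}$$
If $L\ge C\beta^2$ with a large enough constant, (8) and (9) imply
$$\mathcal V+\mathcal P\le C\beta^{3/2}\bar R.\tag{10}$$

*The two bounds.* By (3), $\rho_{t,i}\le\sqrt{\beta v_{t,i}}+\delta$. Cauchy–Schwarz and (10) give
$$\frac1L\sum_{t,i}\mathbb E\rho_{t,i}\le\sqrt{\beta T\mathcal V}+T\delta\le C\beta^{5/4}\sqrt{T\bar R}.$$
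Next, apply Lemma A.5 before each trial. Its parameter $P$ has expectation at most $\mathcal P$, because $D\preceq D_{t'}$ for all $t'<t$. By (10),
$$\frac1L\sum_{t,i}\mathbb E\rho_{t,i}\le C\beta^2\bar R\Big(J+\frac{\tau T}{\sqrt J}+\frac1\tau\Big).$$
With $J=T^{2/5}$ and $\tau=T^{-2/5}$, all three terms in the parentheses equal $T^{2/5}$. ∎

## C The Lower Bound

**Proof** [of Theorem 2] Set
$$\Lambda=10\sqrt{\log T},\qquad q=\tfrac12\min\{T^{-1/5},1/n\},\qquad\varepsilon=(2Tq)^{-1/2}\le1.$$
Choose $x\in[0,\Lambda]$ with $\Pr(N(0,1)>x)=q$. The standard normal density $\varphi$ satisfies $cq\le\varphi(x)\le C\Lambda q$.

Let $g_{j,i}$, for $j\le LT$ and $i\le n$, be independent standard normals. The actions are a default action and all pairs $(j,i)$. There are two kinds of context.

- In the *screening* context, the default pays $0$ and $(j,i)$ pays $g_{j,i}-\Lambda$.
- In *task* context $j$, the default pays $\varepsilon x$ and $(j',i)$ pays $\varepsilon g_{j,i}$, whatever $j'$ is.

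Sequence $j$ consists of $\lfloor T/2\rfloor$ screening contexts followed by $T'=\lceil T/2\rceil$ copies of task $j$. Once $j$ is fixed, write $g_i=g_{j,i}$.

*A forecast policy.* The candidates are the $n$ unknown values $g_i$ and the known value $x$. Let $J=\lceil T^{2/5}\rceil$ and $w_\ell=\sigma\Lambda/\sqrt\ell$. In stage $\ell$ of screening, sample each surviving unknown candidate once. Then discard every candidate whose estimate is more than $2w_\ell$ below the largest surviving estimate. Stop when one candidate survives, when stage $J$ ends, or when the screening rounds run out. Play the default for the rest of screening, and a survivor throughout the task.

With probability at least $1-T^{-40}$, all $|g_{j',i}|$ are at most $\Lambda$ and every estimate at stage $\ell$ is accurate to within $w_\ell$. The complementary event contributes at most one to the regret, by Cauchy–Schwarz. On the good event the best candidate survives, and all survivors of stage $\ell$ are within $4w_\ell$ of it.

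Let $E_i(w)$ be the event that $g_i$ and some other candidate are both within $w$ of the maximum. Both are then at least $x-w$. For $w\le1/\Lambda$, the normal density is at most $C\Lambda q$ on $[x-w,\infty)$, and this half-line has probability at most $Cq$. Since $nq\le1$,
$$\Pr(E_i(w))\le C\Lambda qw(1+nq)\le C\Lambda qw.\tag{11}$$
On the good event, candidate $i$ is sampled in stage $\ell+1$ only if $E_i(4w_\ell)$ holds. The expected number of samples is thus at most
$$Cn\Lambda^4+Cn\Lambda^2q\sqrt J\le Cn\Lambda^4.$$
There are three sources of regret on the good event.

- Each sample costs at most $2\Lambda$, and the default costs nothing during screening. This contributes at most $Cn\Lambda^5$.
- By Markov's inequality, the screening rounds run out with probability at most $Cn\Lambda^4/T$. The task then costs at most $2\Lambda T$, which contributes at most $Cn\Lambda^5$.
- If several candidates survive stage $J$, each task round costs at most $4\varepsilon w_J$. By (11), this contributes at most $Cn\Lambda^3T\varepsilon q/J\le Cn\Lambda^3$.

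This proves the first claim.

*Online policies.* Draw $j$ uniformly. Screening touches at most half of the $LT$ groups, and its transcript is independent of $j$. With probability at least $1/2$, the task therefore begins with $g_1,\dots,g_n$ still independent standard normals. Condition on such a transcript and on $j$. Let $N_i$ count the trials of candidate $i$ among the first $T'$ task trials.

Let $I_-=[-2,-1]$ and $I_+=[x+1/\Lambda,x+2/\Lambda]$. Their normal probabilities are at least $c$ and $cq/\Lambda$, respectively. Let $A_i$ be the event that all unknown candidates other than $i$ are at most $x$. Then $\Pr(A_i)\ge1-nq\ge1/2$. The realized regret is at least each of the sums
$$\sum_i\varepsilon N_i\mathbf 1\{g_i\in I_-\},\qquad\sum_i\frac\varepsilon\Lambda(T'-N_i)\mathbf 1\{A_i,\ g_i\in I_+\}.\tag{12}$$
For the second sum, note that the events are disjoint.

Fix $i$ and values of the other candidates in $A_i$. Put $m=c_0/(\varepsilon\Lambda)^2$, with $c_0$ sufficiently small.

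If $\mathbb E[N_i\mid g_i=y]\ge m$ for all $y\in I_-$, the $i$th term of the first sum has expectation at least $c/(\varepsilon\Lambda^2)$.

Otherwise, take $y\in I_-$ for which this fails. For every $y'\in I_+$, the relative entropy of the transcript under $y$ with respect to that under $y'$ is at most $m\varepsilon^2(2\Lambda)^2/(2\sigma^2)\le1/8$. Since $\varepsilon^{-2}\le T$, Markov's inequality gives $\Pr_y(N_i>T'/2)\le1/4$. Pinsker's inequality then gives $\Pr_{y'}(N_i\le T'/2)\ge1/2$. The $i$th term of the second sum has expectation at least $cqT\varepsilon/\Lambda^2\ge c/(\varepsilon\Lambda^2)$.

Averaging the two sums in (12), we find that the regret is at least $cn/(\varepsilon\Lambda^2)$. Finally, $n/\varepsilon=\min\{T^{2/5}n,\sqrt{Tn}\}$. ∎

## D The Upper Bound for Independent Contexts

Fix the posterior at the start of an epoch. Until the final proof, all expectations are conditional on the history up to that time. Define
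$$\bar H=\mathbb E_{z\sim\nu}H_z,\qquad\rho=\operatorname{tr}\bar H,\qquad Q_D(a)=a^\top D\bar HDa,\qquad\Delta(s,z)=\mathbb E\max_{s'}f(s',z)-\hat\mu(s,z).$$
For an action-context pair $x$, we abbreviate $Q_D(\hat\phi(x))$ to $Q_D(x)$. We apply Appendix A in the span of the features of one context at a time.

**Lemma D.1** *Let $M$ be the sum of $H_z$ over $N\le T$ independent contexts. With probability at least $1-\delta$,*
$$M\preceq3N\bar H+4\beta I\qquad\text{and}\qquad N\bar H\preceq3M+4\beta I.$$

**Proof** Write $M=\sum_iH_i$, and let $M'=\sum_iH_i'$ be an independent copy. Swapping $H_i$ and $H_i'$ according to independent signs $\epsilon_i$ preserves the joint law and fixes $M+M'$. Condition on the pairs, whose ranges span a space of dimension at most $2NK$.

For fixed symmetric $A$ and independent symmetric random matrices $Y_i$, iterating [20, Corollary 3.3] gives
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{Y_i}\Big).$$
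Take $A=-(M+M')/4$ and $Y_i=\epsilon_i(H_i-H_i')/2$. Then
$$\log\mathbb Ee^{Y_i}\preceq(H_i-H_i')^2/8\preceq(H_i+H_i')/4.$$
Writing $\lambda_+$ for the positive part of the largest eigenvalue, we obtain
$$\mathbb E\exp\big(\lambda_+(M-3M')/4\big)\le2NK+1.$$
By Jensen's inequality, either $M$ or $M'$ may be replaced by $N\bar H$. Markov's inequality and a union bound finish the proof. ∎

The next lemma turns a forecast policy into a sampling rule that needs only the current context.

**Lemma D.2** *Suppose that a forecast policy has regret $nr$ on $n\le T$ i.i.d. contexts under the fixed posterior. There is a random pair $x^\circ$, whose context has law $\nu$, such that $\mathbb E\Delta(x^\circ)\le C(\rho+\beta r+\delta)$ and, for every fixed invertible $D$ with $0\preceq D\preceq I$,*
$$\rho\le C\beta^4\Big(\operatorname{tr}((I-D)\bar H)+(n-1)\,\mathbb EQ_D(x^\circ)\Big)+C\beta^{10}(r+T\delta).$$

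**Proof** In round $j$, let $b_j$ be the chosen feature, $u_j$ the optimal feature, and $w_j=b_j-u_j$. Apply Lemma A.2(a) conditionally on the contexts and average. This gives
$$\frac1n\sum_j\mathbb E\|w_j\|\le C(r/\varepsilon+\varepsilon\rho+\varepsilon\delta).\tag{13}$$
To draw $x^\circ$, choose a uniform round $j$ and take either its chosen pair or its optimal pair, by a fair coin.

For the optimal pair, $\Delta$ has mean $\rho$. For the chosen pair, its mean is the regret of round $j$ plus $\rho+\mathbb E\langle g,w_j\rangle$. The bound on $\mathbb E\Delta(x^\circ)$ follows from (3) and (13) with $\varepsilon=c/\sqrt\beta$.

Let $G_i=\sigma^{-2}\sum_{j<i}b_jb_j^\top$. The covariance reduction before round $i$ satisfies
$$V_i=I-(I+G_i)^{-1}\preceq I-(D^{-1}+G_i)^{-1}\preceq(I-D)+DG_iD.$$
Also $b_jb_j^\top\preceq2u_ju_j^\top+2w_jw_j^\top$. Although $b_j$ may depend on a later context $z_i$, the optimal feature $u_j$ does not. With $M=\sum_{i\le n}H_{z_i}$, we therefore have
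$$\frac1n\sum_i\mathbb E\operatorname{tr}(H_{z_i}V_i)\le\operatorname{tr}((I-D)\bar H)+C\sum_{j<n}\mathbb EQ_D(u_j)+\frac Cn\sum_{j<n}\mathbb E\,w_j^\top DMDw_j.$$
By Lemma D.1, $\|M\|\le n$ and $\|w_j\|\le2$, the last term is at most
$$C\sum_{j<n}\mathbb EQ_D(w_j)+\frac{C\beta}n\sum_j\mathbb E\|w_j\|+Cn\delta.$$
Since $Q_D(w_j)\le2Q_D(b_j)+2Q_D(u_j)$, all the terms involving $Q_D$ total at most $C(n-1)\mathbb EQ_D(x^\circ)$.

Apply Lemma A.4(a) to each round, conditionally on the contexts, and average. Then use (13) with $\varepsilon=c\beta^{-5}$. The resulting multiple of $\rho$ on the right is at most $\rho/2$ and can be absorbed. ∎

**Lemma D.3** *An epoch of size $N\le T$ has regret at most $CN(\rho+N\delta)$. Let $\rho'$ be the value of $\rho$ after the epoch. If $r$ is as in Lemma D.2 with $n=\lceil cN/\beta^5\rceil$, then for a constant $C_2\ge1$ depending only on $\sigma$,*
$$\rho\le C_2\beta^4(\rho-\mathbb E\rho')+C\beta^{10}(r+T\delta).$$

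**Proof** Let $\mathcal E$ be the event that both inequalities of Lemma D.1 hold with $5\beta$ in place of $4\beta$. We use only $\Pr(\mathcal E^c)\le2\delta$ and $0\preceq M\preceq NI$. Both remain true for a Monte Carlo estimate of $M$ that satisfies the latter constraint and has error at most one with probability $1-\delta$.

The points played during the epoch are independent of $f$, given the initial history. A round at $x$ therefore has expected regret $\mathbb E\Delta(x)$. Let $D_{\rm end}$ be the final matrix of step 2, and put $\Gamma=\rho-\mathbb E\operatorname{tr}(D_{\rm end}\bar H)$. The observations of step 1 only reduce the covariance further. Hence (1) gives $0\le\Gamma\le\rho-\mathbb E\rho'\le\rho$.

In a round of step 2, let $x^0$ and $x^1$ be the two proposed pairs, and put $Y=Q_D(x^0)+Q_D(x^1)$. Playing $x$ reduces $\operatorname{tr}(D\bar H)$ by at least $Q_D(x)/(1+\sigma^2)$. Summing over the $N$ rounds,
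$$\sum\mathbb EY\le2(1+\sigma^2)\Gamma.\tag{14}$$

For any $x=(s,z)$ in the current context, greediness of $x^0$ gives
$$\Delta(x)\ge\mathbb E(f(x^0)-f(x))_+\ge\|e_s\|/\sqrt{2\pi}.$$
Hence $\|De_s\|^2\le2\|e_s\|\le6\Delta(x)$. Rule (2) maximizes $\mathrm{score}(x)=\lambda e_s^\top DMDe_s-\Delta(x)$. On $\mathcal E$, our choice of $\lambda$ ensures that
$$\tfrac13\lambda NQ_D(e_s)-2\Delta(x)\le\mathrm{score}(x)\le3\lambda NQ_D(e_s)-\tfrac12\Delta(x).\tag{15}$$

*Cost.* We have $\mathrm{score}(x^1)\ge\mathrm{score}(x^0)=-\Delta(x^0)$ and $Q_D(e_{s^1})\le2Y$. Thus $\Delta(x^1)\le2\Delta(x^0)+12\lambda NY$ on $\mathcal E$. Off $\mathcal E$, we still have $\Delta(x^1)\le\Delta(x^0)+4\lambda N$. The greedy action has mean regret at most $\rho$, because it does no worse than a posterior sample. Together with (14), this proves the first claim.

*Progress.* Comparing $x^1$ with any $x$ in the same context, (15) gives, on $\mathcal E$,
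$$Q_D(x)\le CY+\frac{C\beta}{N}\Delta(x).$$
Off $\mathcal E$, we have $Q_D(x)\le1$. The current context has law $\nu$ and is independent of $(D,M)$, so we may average over $x=x^\circ$. Insert the result into Lemma D.2 and average over the $N$ rounds. By (14) and $\mathbb E\operatorname{tr}((I-D)\bar H)\le\Gamma$,
$$\rho\le C\beta^4\Big(\Gamma+\frac{n-1}N\big(\Gamma+\beta(\rho+\beta r+\delta)\big)+n\delta\Big)+C\beta^{10}(r+T\delta).$$
Since $(n-1)/N\le c\beta^{-5}$, the multiple of $\rho$ on the right can be absorbed when $c$ is small enough. ∎

**Proof** [of Theorem 3] Let $R_n=\mathbb ER^*(z_{1:n})$ under the prior, and put $\bar R=R_T+1/T$. Regret is nonnegative in each round, so $R_n\le R_T$ for $n\le T$.

In Lemma D.3, use the $n$-round forecast policy that is optimal for the *prior*, run with fresh contexts and noise. Averaging its conditional regret over the algorithm's history gives
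$$\mathbb Er=R_n/n\le C\beta^5R_T/N.$$
Let $p_j$ be the unconditional expectation of $\rho$ at the start of epoch $j$. With $\kappa=1/(C_2\beta^4)$ and $A=C\beta^{15}\bar R$, an epoch of size $N$ satisfies
$$p_{j+1}\le(1-\kappa)p_j+\kappa A/N.$$
Lemma A.4(a), with the trivial experiment, gives $p_1\le C(\beta R_1+\delta)\le A$.

Take $C_1=2C_2$. We claim that $p_j\le4A/N$ at the start of every epoch of size $N$. The recursion preserves this bound while $N$ is fixed. After all $\lceil C_1\beta^4\rceil$ epochs of that size, it gives
$$p_j\le e^{-2}\cdot\frac{4A}N+\frac AN\le\frac{4A}{2N},$$
which proves the claim by induction.

By Lemma D.3, each epoch has regret at most $C(A+N^2\delta)\le CA$. This also covers a last epoch that the horizon cuts short. Only sizes $N\le T$ occur, so there are at most $C\beta^5$ epochs. The total regret is at most $C\beta^{20}\bar R$. ∎
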